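# Optimal Policies Forget: Fully Polynomial Planning with Missing Information under Bounded Detours

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot in a partially known environment faces a belief space that is exponential in the number of unknown variables. FAST-PPCP (Chatterjee, Kusnur, and Likhachev 2021) gains speed by accepting bounded suboptimality and favoring plans that rely on little missing information. It has no polynomial runtime guarantee, and it requires perfect sensing.

We study problems whose unknown variables are independent and local, and in which the effect of any unknown can be bypassed at bounded cost $D$, measured in units of the cheapest action. We prove that exactly optimal policies forget: a variable used now is used again $m$ or more steps later with probability at most $Ce^{-cm}$, where the constants depend only on $D$. For fixed $D$ and bounded branching, this gives a deterministic algorithm that finds a policy within *additive* error $\varepsilon$ of optimal in time polynomial in the input size and $1/\varepsilon$. Moves may be one-way, sensing may be noisy, and clear preferences are not needed.

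We also obtain additive error $\varepsilon$ in quasi-polynomial time on square grids whose edges are independently open with probability at least a fixed $p>1/2$, where detours are not bounded. Here the boundary, and paths from it to the start and goal, must be known to be open.

## Introduction

An agent that does not know which doors are open must decide what to find out and what to do with the answers. Exact planning is PSPACE-hard even when the unknowns are independent edges of a graph (Fried et al. 2013). Practical planners therefore exploit structure. PPCP (Likhachev and Stentz 2009) assumes that each unknown has a clearly preferred value, and builds a policy from deterministic searches. FAST-PPCP settles for a factor $\alpha$ of the optimum and steers each search away from unknowns. Its authors close with two limitations: its worst-case behavior and its need for perfect sensing.

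Their work raises a basic question. How much missing information does a near-optimal plan have to rely on? Along a whole trajectory the answer can be linear in the size of the map. We show that FAST-PPCP then needs exponentially many searches, even on a row of doors that each have a short detour.

Our observation is that the quantity to bound is the information that matters *at one time*. When unknowns are independent, local and cheap to bypass, an optimal policy almost never comes back to an old one. The belief itself forgets nothing, since a door seen closed stays closed. Forgetting is a consequence of optimality.

We prove this with an exponential rate that does not depend on the map, the priors or the sensors (Theorem 1). A memory of logarithmic length therefore suffices. For fixed detour cost and bounded branching, we obtain a fully polynomial approximation scheme, DESCENT, which competes with all policies (Theorem 2). Both limitations are thus removed for this class. The forgetting theorem also applies after a change of scale, which gives the quasi-polynomial scheme for grids with random obstacles (Theorem 3).

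## Related Work

**Planning with Unknown Edges.** The closest classical model is the stochastic Canadian traveler problem (Papadimitriou and Yannakakis 1991). Exact polynomial algorithms are known for special cases such as acyclic graphs and resampled edges (Nikolova and Karger 2008). Fried et al. (2013) ask about approximation. The guarantees they list are linear in the number of uncertain edges for undirected graphs and exponential for directed ones. The guarantees of PPCP and FAST-PPCP involve conditions that restrict the reuse of a variable. We impose no such condition. We know of no earlier fully polynomial scheme for general maps with bounded detours.

**Short-Memory POMDP Planning.** Kara and Yüksel (2022) and Golowich, Moitra, and Rohatgi (2022) derive short-memory policies from stability of the Bayes filter. Dobson, Jog, and Shiu (2026) plan in quasi-polynomial time when an observation decodes the hidden state with constant probability. These conditions fail here. The hidden state may be static, it has exponentially many values, and a step observes only a small part of it.

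**Proof Techniques.** We use the sequential coupling of Marton (1986), loop erasure (Lawler 1980), and the stopping argument of John and Nirenberg (1961). Turning exponential decay into an approximation scheme is in the spirit of Weitz (2006). For grids we use wall following (Lumelsky and Stepanov 1987) and a covering argument of the kind used for greedy lattice animals (Cox et al. 1993).

## Problem Definition, Assumptions and Background

**Example Domain.** In our running example, [**Ex.**], a robot travels from room $0$ to room $N$. Consecutive rooms are joined by a known two-way corridor of cost 8 and by a door that is open with probability $1/2$. A *sense-and-move* action crosses an open door at cost 1. At a closed door it stays put at cost 2.

**Problem Definition and Assumptions.** There are $n$ observable states, including a start $S_{st}$ and a goal $S_g$. Each state has finitely many actions. An action is a finite decision tree. Each internal node poses a *query* to one unknown variable and branches on the answer. Each leaf, or *outcome*, gives the next state and a cost in $[1,D]$, where $D$ is an integer. [**Ex.** Sense-and-move poses one query.]

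An action *touches* every variable that occurs in its tree. It is *deterministic* if it touches none, and *stochastic* otherwise. Let $d(s,s')$ be the least cost from $s$ to $s'$ by deterministic actions. Let $S_h$ be the set of states at which an action touching $h$ can begin or end. The *record* of $h$ is the list of past queries to $h$ and their answers.

| | Assumption |
|---|---|
| A1 (independence) | Given the whole history, the distribution of an answer depends only on the query and the record of its variable. |
| A2 (locality) | An action touches at most $D$ variables. For all $s,s'\in S_h$ we have $d(s,s')\le D$. Every $d(s,S_g)$ is finite. |
| A3 (imitation) | Take an action and any rule that descends its tree, choosing each child as a function of the true answers so far. One action followed by deterministic actions can pose the queries of the chosen branch and reach the state of its leaf, at total cost at most $D$. |

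Table 1: Assumptions. Together we call them *bounded detours*.

If the queries of each action do not depend on its answers, A3 follows from A2 after doubling $D$: execute the action, then walk to the chosen state. [**Ex.** $D=10$ works.]

A1 covers static variables with independent priors and perfect or noisy sensors. It also covers hidden states that change when acted on. The undirected Canadian traveler problem fits when degrees, lengths and known detours are bounded and lengths are at least 1. To see this, double all lengths and split each traversal into a unit-cost step, which may look at all incident edges, and a move.

A belief state $X=[s;H]$ consists of a state and a positive-probability record for each variable. A run ends at $S_g$. Actions may be defined at $S_g$ for the purposes of A2 and A3, since stopping early only saves cost. Let $V^*(X)$ be the optimal expected cost over all randomized, history-dependent policies, and put $U(s)=V^*([s;\emptyset])$. Then $V^*\le Dn$. Costs are positive and action sets are finite, so some deterministic stationary policy $\pi^*$ is optimal from every belief state (Strauch 1966).

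For computation, costs are rational, and answer probabilities are rationals computable in time polynomial in the input and the record. The *branching* $\Delta\ge2$ bounds the number of (action, outcome) pairs at a state.

**FAST-PPCP Overview and Motivation.** FAST-PPCP builds a policy tree, and each successful search adds one branch that ends at the goal. Its number of searches is thus at least the number of leaves. [**Ex.** A good policy tries most doors, so its tree is huge. Yet it never needs to remember a door behind it.] We want to merge histories that differ only in old observations.

## Planning with a Short Memory

### Operation and Intuition in a Nutshell

Simply dropping old observations is unsound, because the planner could return to a closed door and treat it as new. DESCENT prevents this with a *guide* $\hat U$, an estimate of $U$ with error at most 2. It requires the guide to fall by $D+5$ over every stretch of at least $w$ steps. The guide varies by at most $D+4$ on each $S_h$, so an old variable is then out of reach.

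The guide is computed by continuation. We add a surcharge $x$ to every stochastic action. For $x=D$, the deterministic distance to the goal is an exact guide. We lower $x$ gradually, and each solution guides the next.

### Implementation Details

Let $S_t$ be the state after $t$ steps. The *descent test* at time $t$ requires
$$\hat U(S_t)\le \hat U(S_{t-k})-(D+5)\qquad\text{for all } k\le t \text{ with } w\le k<2w .$$
A node of the *window graph* holds the current state and the last $2w$ actions and outcomes, or all of them if there are fewer. The graph is generated from the empty windows at all states. A node is terminal if it is at the goal or fails the test. A terminal node at $s$ has value $d(s,S_g)$, and the policy finishes from it along a cheapest deterministic path. The length $w=O(\log(2n/\varepsilon))$ is fixed in Appendix B.

**Pseudocode 1**
```
procedure DESCENT(ε)
  Û(s) ← d(s, S_g) for every state s
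  for i = 1, ..., D²n do
    x ← D − i/(Dn)
    build the window graph for the guide Û
    solve it by backward induction, with surcharge x
    Û(s) ← value of the empty window at s, for every s
  return the policy of the last round and Û(S_st)
```

## Theoretical Analysis

Full proofs are in the appendices.

**Theorem 1 (Forgetting).** *For every $D$ there are $C,c>0$ with the following property. Take any problem satisfying A1–A3, any optimal policy $\pi^*$ as above, and any initial belief state. Conditional on the history before step $t$, the probability that a variable touched at step $t$ is touched at a step $t+m$ or later is at most $Ce^{-cm}$.*

**Theorem 2 (Fully polynomial planning).** *Fix $D$. For every problem satisfying A1–A3 and every $\varepsilon\in(0,1)$, DESCENT returns a policy $\pi$ and its exact expected cost from the start, and*
$$V^\pi\le U(S_{st})+\varepsilon .$$
*It is deterministic and takes time $(2n/\varepsilon)^{O(\log\Delta)}$ times a polynomial in the input size. The policy remembers $O(\log(2n/\varepsilon))$ steps and one further bit. The implied constants depend only on $D$.*

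Costs are at least 1, so $\varepsilon=\alpha-1$ gives $\alpha$-suboptimality. For bounded $\Delta$ the time is polynomial in $1/(\alpha-1)$.

**Theorem 3 (Random obstacles).** *Fix $p>1/2$. Consider a square grid with $n$ vertices whose edges are independently open with known rational probabilities $p_e\ge p$. The agent uses sense-and-move, at cost 1 on an open edge and 2 on a blocked one. Suppose that the boundary cycle is known to be open, and that the start and goal are joined to it by paths known to be open. Then, for $\varepsilon\in(0,1)$, a randomized policy within additive error $\varepsilon$ of optimal can be computed and executed in time $\exp(O(\log^6(2n/\varepsilon)))$ times a polynomial in the input size.*

The next two statements hold even with clear preferences and perfect sensing.

**Proposition 4.** *In [**Ex.**] with $\alpha\le1.2$, every $\alpha$-suboptimal policy tree has at least $2^{N/2}$ leaves. FAST-PPCP needs at least that many searches.*

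**Proposition 5.** *If $D$ is part of the input, there is a constant $\alpha>1$ such that approximating $U(S_{st})$ within a factor $\alpha$ is NP-hard, even for bounded $\Delta$.*

## Conclusion and Limitations

Under bounded detours, optimal policies stop using old information at an exponential rate. With bounded branching this makes near-optimal planning polynomial, whatever the number of unknowns and the quality of the sensors.

The result concerns complexity, and we do not claim a practical planner. Our bound on the degree of the polynomial is doubly exponential in a polynomial of $D$. Some dependence on $D$ is unavoidable unless P = NP, but we do not know the right one. We also do not know whether Theorem 3 can be made polynomial.

## Appendix A: Proof of Theorem 1

Run $\pi^*$ from a belief state $X_0$. Step $u$ leads from $X_u$ to $X_{u+1}$, and $\mathcal F_t$ is generated by the steps before $t$. Let $\tau$ be the length of the run, and pad the run with free steps that touch nothing. The process
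$$Z_t=(\text{cost of the steps before }t)+V^*(X_t)$$
is a martingale that converges in $L^1$ to the total cost.

A *return* is a pair of steps $u'<u$ that touch a common variable. Its length is $u-u'$. The *age* of step $u$ is the greatest length of a return ending at $u$, or 0 if there is none. Put $f(u)=u-\operatorname{age}(u)$, and define
$$K_T=\#\{u\ge T: f(u)<T\},$$
$$Q(M)=\sup_{X_0}P\big(\text{a return of length at least }M\text{ begins in }[0,M)\big).$$

The letters $M$ and $B$ always denote powers of two. Call $B$ *tame* if $Q(M)\le(B/M)^3$ for all $M\ge B$.

From every belief state $E\tau\le Dn$. Hence $Q(M)\le2^{-\lfloor M/(2Dn)\rfloor}$, and all sufficiently large $B$ are tame. We will show that if $B$ is tame and exceeds a constant depending only on $D$, then $B/2$ is tame.

### Following a simulated run

We compare values by letting a real agent, the *follower*, track a simulated run of $\pi^*$, the *leader*. Some variables are *marked*. Every unmarked variable has the same record for both.

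If the leader's next action touches no marked variable, the follower executes it. Otherwise the follower imitates it by A3. It chooses the branch using the true answers for unmarked variables. For marked variables it uses answers sampled privately according to the leader's records.

In both cases this produces a *proposed outcome*. By A1, the proposal has the law of the leader's next outcome. If the leader adopts it, unmarked records stay equal.

**Lemma 1.** *If $H$ and $H'$ differ only on a set $A$ of variables, then*
$$V^*([s;H'])\le V^*([s;H])+2D\,E_{[s;H]}\#\{\text{steps touching }A\}.$$

*Proof.* Mark $A$ and adopt every proposal. Only imitated steps cost extra. ∎

The next lemma lets the follower skip loops. It can know the loops in advance because it simulates a run conditioned on having them.

**Lemma 2.** *Let $G\in\mathcal F_T$ have positive probability. Let $R\subseteq[0,T)$ be a fixed union of $J$ disjoint intervals $[u',u]$, where each $(u',u)$ is a return on every run in $G$. Fix an integer $\theta\ge0$. Call a step in $[0,T)\setminus R$* spoiled *if its age is at least $\theta$ or it shares a variable with an earlier step in $R$. If $Y$ is the number of spoiled steps, then*
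$$E\big[\,|R|-DJ-2DY\mid G\big]\le E[Z_T-Z_0+2DK_T\mid G]+2D\theta\sqrt{T\ln(1/P(G))}.$$

*Proof.* Let $p_u$ be the law of outcome $u$ given $\mathcal F_u$, and let $q_u$ be its law given $\mathcal F_u$ and $G$. Start both agents at $X_0$, with nothing marked.

At the start of an interval $[u',u]$, the follower privately samples the leader's steps in it from the laws $q$. It marks the variables they touch and walks from $S_{u'}$ to $S_{u+1}$. Both states lie in one $S_h$, so this costs at most $D$.

At any other step it generates a proposal, which has law $p_u$. It then draws the leader's outcome from a maximal coupling of $p_u$ and $q_u$, conditional on the proposal. If the two differ, call the step a *disagreement*. The follower then marks the variables touched and walks to the leader's state.

The leader has law $P(\cdot\mid G)$. For $u\ge T$ we have $q_u=p_u$, so no disagreement occurs. The chain rule for relative entropy gives
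$$E\Big[\sum_{u<T}\mathrm{KL}(q_u\|p_u)\,\Big|\,G\Big]=\ln(1/P(G)).$$
By Pinsker's inequality and Cauchy–Schwarz, the expected number of disagreements is at most $\sqrt{T\ln(1/P(G))}$.

A step outside $R$ costs the follower extra only if it is a disagreement or touches a marked variable. The extra cost is at most $2D$. Such a step at a time $u\ge T$ is counted by $K_T$. Such a step before $T$ is either spoiled or lies in $[v,v+\theta)$ for some disagreement $v$.

The leader's expected total cost is $E[Z_T\mid G]$, and skipping $R$ saves at least $|R|$. The follower is a legal policy, so its expected cost is at least $V^*(X_0)=Z_0$. Combining these facts gives the inequality. ∎

Optimality now implies that long returns must be accounted for by bad luck, by information used later, or by the rarity of the event considered.

**Lemma 3.** *For $\eta\in(0,1)$ there is $\Theta=\Theta(\eta,D)$ with the following property. Let $N_T$ be the number of steps before $T$ of age at least $\Theta$, and let $A_T$ be the largest age before $T$. For $T\ge\Theta$ and any $F\in\mathcal F_T$ with $P(F)=q>0$,*
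$$E\Big[\max\Big(N_T,\frac{A_T}{4D}\Big)\,\Big|\,F\Big]\le E[Z_T-Z_0+2DK_T\mid F]+\eta T+\Theta\sqrt{T\ln(1/q)}.$$

*Proof.* Put $k=\lceil6D/\eta\rceil$, $\theta_0=k^2$, $\theta_{j+1}=\theta_j^4$ and $\Theta=\theta_k$. By pigeonhole, some $\theta=\theta_j$ with $j<k$ has this property: given $F$, the expected number of steps before $T$ with age in $[\theta,\theta^4)$ is at most $T/k$. Call those steps *medium*. Call steps before $T$ of age at least $\theta^4$ *long*, and let $N'\ge N_T$ be their number.

For each run in $F$, choose intervals as follows.

- If $N'\ge A_T/(4D)$, scan backward from $T-1$. On meeting a long step $u$, select $[f(u),u]$ and continue from $f(u)-1$. The resulting set $R$ contains every long step.
- Otherwise select only $[f(u),u]$, for the first step $u$ of age $A_T$. Then $|R|-2DN'\ge A_T/2$.

In both cases $J\le T/\theta^4$ and
$$|R|-2D\,\#\{\text{long steps outside }R\}\ge\max(N_T,A_T/(4D)).$$
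A spoiled step of age less than $\theta$ lies within $\theta$ steps after the end of a selected interval. There are at most $\theta J$ such steps. Every other spoiled step is medium or long.

Partition $F$ into events $G$ according to the selected intervals. These are determined by their at most $2T/\theta^4$ endpoints. Since $\theta\ge36$, the number of parts is at most $(e\theta^4/2)^{2T/\theta^4}\le e^{T/\theta^3}$. Hence
$$\sum_GP(G\mid F)\ln(1/P(G))\le\ln(1/q)+T/\theta^3.$$

Apply Lemma 2 to each $G$ and average, using concavity of the square root. The error terms total at most
$$\frac{2DT}{k}+\frac{(D+2D\theta)T}{\theta^4}+\frac{2DT}{\sqrt\theta}+2D\theta\sqrt{T\ln(1/q)}.$$
Each of the first three is at most $\eta T/3$, and $2D\theta\le\Theta$. ∎

### Consequences of a tame scale

**Lemma 4.** *If $B$ is tame, the following hold from every belief state.*

*(a) For $M_1\ge B$, the expected number of steps counted by $K_T$ with age at least $M_1$ is at most*
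$$\sum_{M\ge M_1}4MQ(M)\le6B^3/M_1^2.$$
*Also $EK_T\le7B$.*

*(b) $|Z_{t+1}-Z_t|\le18D^2B$.*

*(c) For each $\gamma>0$ there is $c=c(\gamma,D)>0$ such that $P(Z_t-Z_0>\gamma t)\le e^{-ct/B}$ for all multiples $t$ of $B$.*

*Proof.* (a) At most $2M$ steps counted by $K_T$ have age in $[M,2M)$. If there is one, a return of length at least $M$ begins in $[T-2M,T)$. By the Markov property this has probability at most $2Q(M)$. Sum over $M$. At most $B$ counted steps have age less than $B$.

(b) Apply (a) with $T=1$ at the first touch of a variable. This shows that each variable is touched at most $8B$ times in expectation. Two outcomes of one action differ in cost by at most $D$, lead to states within distance $D$ of each other, and differ in at most $D$ records. By Lemma 1, their values of $Z_{t+1}$ differ by at most $2D+16D^2B$. Finally, $Z_t$ is the mean of these values.

(c) Apply Lemma 2 with $T=B$, $R=\emptyset$, $\theta=0$ and $G=\{Z_B<Z_0\}$, if this event has positive probability. We get
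$$E(Z_0-Z_B)^+\le2DB+2D\,EK_B\le16DB.$$
The increment has mean zero, so $E|Z_B-Z_0|\le32DB$. By Doob's inequality, $Z$ moves by $64DB$ within $B$ steps with probability at most $1/2$.

Restart at each time it does so. By (b) the overshoot is at most $18D^2B$, so
$$P(|Z_B-Z_0|\ge82D^2Bj)\le2^{-j}\qquad(j=1,2,\dots).$$
The centered variable $\xi=(Z_B-Z_0)/(82D^2B)$ therefore satisfies $Ee^{\lambda\xi}\le e^{C_0\lambda^2}$ for $0\le\lambda\le1/2$, with $C_0$ absolute. This holds from every belief state, so Chernoff's bound over $t/B$ consecutive blocks proves (c). ∎

We now improve the bound on $Q$, first far above a tame scale and then near it.

**Lemma 5.** *There are $c_1,\kappa_1,B_1>0$, depending only on $D$, such that if $B\ge B_1$ is tame, then $Q(M)\le4e^{-c_1M/B}$ for all $M\ge\kappa_1B$.*

*Proof.* Take $\eta=1/(80D)$ in Lemma 3 and put $B_1=\Theta^2$. Let $M\ge224D^2B$. Let $F$ be the event that $[0,3M)$ contains a return of length at least $M$ and that $Z_{3M}-Z_0\le M/(16D)$. Write
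$$q=P(F),\qquad \sigma=\sum_{i\ge1}2^iQ(2^iM).$$

Suppose $q>0$, and take $T=5M$. The steps counted by $K_T$ are of two kinds.

- Those with $f(u)\ge3M$ have expected number at most $7B$ given $\mathcal F_{3M}$, by Lemma 4(a) applied from $X_{3M}$.
- The others have age at least $2M$. Their unconditional expected number is at most $4M\sigma$.

Since $F\in\mathcal F_{3M}$ and $Z$ is a martingale, Lemma 3 gives
$$\frac M{4D}\le\frac M{16D}+14DB+\frac{8DM\sigma}{q}+\frac M{16D}+\Theta\sqrt{5M\ln(1/q)}.$$
As $14DB\le M/(16D)$, one of the two terms involving $q$ is at least $M/(32D)$. Therefore
$$q\le256D^2\sigma+e^{-M/(5120D^2B)}.$$

A return of length at least $M$ that begins before $M$ either ends before $3M$ or has length at least $2M$. Using Lemma 4(c) and taking the supremum over $X_0$, we obtain $c_1=c_1(D)>0$ with
$$Q(M)\le2e^{-c_1M/B}+257D^2\sum_{i\ge1}2^iQ(2^iM).\tag{1}$$

Choose $a$ with $257D^2\sum_{i\ge1}2^{i(1-a)}\le1/2$, and put $\kappa_1=\max(224D^2,a/c_1)$. For $M_1\ge\kappa_1B$, let
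$$\rho=\sup_{M\ge M_1}(M/M_1)^aQ(M).$$
This is finite, because $Q$ decays exponentially in any fixed problem. The function $M^ae^{-c_1M/B}$ decreases for $M\ge M_1$. Thus (1) gives $\rho\le2e^{-c_1M_1/B}+\rho/2$, and $Q(M_1)\le\rho\le4e^{-c_1M_1/B}$. ∎

**Lemma 6.** *For all $\beta>0$ and $\kappa\ge1$ there is $B_2=B_2(\beta,\kappa,D)$ such that if $B\ge B_2$ is tame, then $Q(M)\le\beta$ for $B/2\le M\le\kappa B$.*

*Proof.* Let $r$ be a power of two with $r^3\ge2\kappa$ and $400D^3/r^2+8/r^9\le\beta$. Take $\eta=r^{-5}$ in Lemma 3. Put $B_2=r^2\Theta$ and $T_0=r^3B$. With $F$ the sure event, Lemma 3 reads
$$E\max(N_T,A_T/(4D))\le2D\,EK_T+\eta T.\tag{2}$$
In particular, $EN_{3T_0}\le17DB$.

We next find a time $T\in[T_0,2T_0)$ at which $EK_T$ is much smaller than $B$. Split the steps counted by $K_T$ by age.

- Ages less than $\Theta$ contribute at most $\Theta\le B/r^2$.
- Ages at least $rB$ contribute at most $6B/r^2$ in expectation, by Lemma 4(a).
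- A step of intermediate age lies before $3T_0$ and is counted for at most $rB$ values of $T$. Averaged over $T$, such steps contribute at most $rB\,EN_{3T_0}/T_0\le17DB/r^2$.

So some $T$ in this range has $EK_T\le24DB/r^2$. Applying (2) again at this $T$ gives $EA_T\le200D^3B/r^2$.

Consider a return of length at least $M$ that begins before $M\le T_0/2$. If it ends before $T$, then $A_T\ge B/2$, which has probability at most $400D^3/r^2$. Otherwise its length is at least $T_0/2$, which has probability at most $Q(T_0/2)\le8/r^9$. ∎

**Proof of Theorem 1.** Choose $\kappa\ge\kappa_1$ such that $4e^{-c_1y}\le(2y)^{-3}$ for all $y\ge\kappa$, and put $\beta=(2\kappa)^{-3}$. Let $B_0\ge\max(2,B_1,B_2)$ be a power of two depending only on $D$.

If $B\ge B_0$ is tame, Lemmas 5 and 6 give $Q(M)\le(B/(2M))^3$ for all $M\ge B/2$. So $B/2$ is tame. Descending from a large tame scale shows that $B_0$ is tame.

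Lemma 5 now gives $Q(M)\le4e^{-c_1M/B_0}$ for $M\ge\kappa_1B_0$. Round $m$ down to a power of two and apply this bound from $X_t$. Enlarging $C$ covers small $m$. ∎

## Appendix B: Proof of Theorem 2

Implied constants in this appendix depend only on $D$. We first show that $U$, which ignores all observations, falls steadily along an optimal run.

**Lemma 7.** *Let $\delta\in(0,1)$ and $\lambda=\ln(2n/\delta)$. Run $\pi^*$ from any $[s;\emptyset]$. With probability at least $1-\delta$,*
$$U(S_{t'})\le U(S_t)-(t'-t)/2+O(\lambda)\qquad\text{for all }t\le t'\le\tau.$$

*Proof.* Since $B_0$ is tame, Lemma 4(b,c) shows that $Z$ has increments $O(1)$ and that $P(Z_k-Z_0>k/2)$ is exponentially small in $k$. Take a union bound over $t<\tau$, using $E\tau\le Dn$, and over $k\ge m_0$, for a suitable $m_0=O(\lambda)$. Every step costs at least 1, so with probability at least $1-\delta/2$,
$$V^*(X_{t'})\le V^*(X_t)-(t'-t)/2+O(\lambda)\quad\text{for all }t\le t'\le\tau.\tag{3}$$

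Let $Y$ count all steps of age at least $m_0$. By Theorem 1, $EY\le Dn\sum_{k\ge m_0}Ce^{-ck}\le\delta/2$, after increasing $m_0$ if necessary. By Doob's inequality, with probability at least $1-\delta/2$ we have $E[Y\mid\mathcal F_t]\le1$ for all $t$. Since $K_t\le m_0+Y$, Lemma 1 then gives
$$U(S_t)\le V^*(X_t)+O(\lambda)\quad\text{for all }t.\tag{4}$$

Together, (3) and (4) give $U(S_t)\le U(s)-t/2+O(\lambda)$ for $t\le\tau$. This holds for every $\delta$. Integrating the tail, the expected number of steps taken from states with $U\ge U(s)-D$ is $O(\ln2n)$. By Lemma 1, for every state $s$,
$$V^*([s;H])\le U(s)+O(\ln2n),\tag{5}$$
provided that $U\ge U(s)-D$ on $S_h$ for every $h$ with a nonempty record in $H$.

Given $t\le t'$, let $t_0\le t$ minimize $U(S_{t_0})$. By A2, $U$ varies by at most $D$ on each $S_h$, so (5) applies to $X_{t_0}$. Using (4), (3) and (5) in turn,
$$U(S_{t'})\le V^*(X_{t_0})-\frac{t'-t_0}{2}+O(\lambda)\le U(S_t)-\frac{t'-t}{2}+O(\lambda).\qquad∎$$

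**Proof of Theorem 2.** With surcharge $x\in[0,D]$, the problem satisfies A1–A3 with parameter $2D$, and $d$ is unchanged. Write $U_x$ for its value with empty records. Let $m=O(\log(2n/\varepsilon))$ be an integer bound on the error term of Lemma 7 for parameter $2D$ and $\delta=\varepsilon/(Dn)$. Set $w=2(m+D+9)$. Consider a round in which $|\hat U-U_x|\le2$.

*The window graph is exact.* Every integer $k\ge w$ is a sum of integers in $[w,2w)$. So if all tests through time $t$ pass, then $\hat U(S_t)\le\hat U(S_{t-k})-(D+5)$ for all $w\le k\le t$. The guide varies by at most $D+4$ on each $S_h$. Hence the window contains the entire record of every variable that can be touched next, and it determines the true transition probabilities.

Moreover, no state recurs after $w$ or more steps while the tests pass. The graph is therefore acyclic, with depth at most $nw$. Backward induction finds the best policy among those that finish deterministically at the first failed test, together with its true cost.

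*The round is accurate.* By Lemma 7 and the choice of $w$, an optimal run passes all tests with probability at least $1-\delta$. Following it until a test fails costs at most $U_x(s)+\delta Dn$ in expectation. The computed value thus lies in $[U_x(s),U_x(s)+\varepsilon]$ for every $s$.

*The guide stays accurate.* For $x=D$, a stochastic step costs more than the deterministic distance between its endpoints, so $U_D(s)=d(s,S_g)$. An optimal run has expected length at most $Dn$, so lowering $x$ by $1/(Dn)$ changes $U_x$ by at most 1. By induction, each guide has error at most $1+\varepsilon\le2$. The last round has $x=0$.

*Runtime.* There are $D^2n$ rounds, each with at most $n(\Delta+1)^{2w}$ nodes. All values in a round have a common denominator whose bit length is polynomial in the graph size and the input. The guide is used only in comparisons, so bit lengths do not accumulate across rounds. ∎

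## Appendix C: Proof of Theorem 3

Constants here depend only on $p$. Put $\ell=\lceil2\ln(2n/\varepsilon)\rceil$ and $L=\ell^5$. We add fictitious actions so that A1–A3 hold at scale $L$, and then show that the real agent can carry them out.

### Obstacles are small on average

Join two unit cells of the grid if their common side is blocked, and call the components *clusters*. We use a standard fact: in bond percolation on $\mathbb Z^2$ with parameter below $1/2$, the size of the cluster of the origin has a finite exponential moment (Kesten 1980; Grimmett 1999, Section 6.3). Our clusters are dominated by those with parameter $1-p$.

For a lattice walk $\gamma$, let $\Gamma(\gamma)$ be the union of the clusters of cells with a corner on $\gamma$. Exploring the clusters one at a time shows that $|\Gamma(\gamma)|$ is dominated by a sum of $4(|\gamma|+1)$ independent cluster sizes.

For $k\ge1$, call a vertex *$k$-bad* if some walk $\gamma$ of length at most $k$ from it has $|\Gamma(\gamma)|>C_1k$. There are at most $5^k$ such walks. For large $C_1$, Chernoff's bound shows that a vertex is $k$-bad with probability at most $e^{-k}$. This event depends only on edges within distance $O(k)$.

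Let $r(v)$ be the largest $k$ for which $v$ is $k$-bad, or 0 if there is none. Every walk $\gamma$ from $v$ satisfies
$$|\Gamma(\gamma)|\le C_1(|\gamma|+r(v)+1).\tag{6}$$

**Lemma 8.** *With probability at least $1-\varepsilon/(2n)$, the sum of $r(v)$ over the distinct vertices of any walk of length at most $L$ is $O(L)$.*

*Proof.* Except with probability $ne^{-\ell}$, every $r(v)$ is at most $\ell$. Fix $k\le\ell$ and tile the grid by boxes of side $b=k^5\le L$. Record the box that a walk occupies every $b$ steps. There are at most $n9^{2L/b}$ possible sequences, and each confines the walk to a set of at most $18Lb$ vertices.

Put $j=\lceil C_2(L/b+\ell)\rceil$. Vertices that are pairwise more than a suitable multiple of $k$ apart are $k$-bad independently. The probability that a given confining set contains $j$ such bad vertices is at most
$$(18eLb\,e^{-k}/j)^j\le(18e\,k^{10}e^{-k}/C_2)^j\le e^{-j}$$
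for large $C_2$. The union bound over all sequences and all $k\le\ell$ is then at most $ne^{-\ell}$.

Outside these events, every walk has $O(k^2j)=O(L/k^3+k^2\ell)$ distinct $k$-bad vertices. Multiplying by $k$ and summing over $k\le\ell$ gives $O(L+\ell^5)=O(L)$. Finally, $2ne^{-\ell}\le\varepsilon/(2n)$. ∎

### Getting around obstacles

Let the *main component* be the open component that contains the boundary. Say that a vertex $v$ is *represented* in either of two cases:

- the agent stands at $v$;
- $v$ lies strictly inside a face of the main component, and the agent has toured that face and stands on its boundary.

**Lemma 9.** *If $v$ is represented and $\gamma$ is a lattice walk from $v$ to $v'$, the agent can make $v'$ represented at cost $O(|\gamma|+|\Gamma(\gamma)|)$.*

*Proof.* Follow $\gamma$. A blocked edge met on the way lies in a face $\Phi$ of the main component. Tour $\Phi$ by trying the edges at each vertex in rotational order.

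Consecutive cells on the inner side of the tour are equal, or are joined through the blocked edges just tried. So they all lie in one cluster, which is contained in $\Gamma(\gamma)$. The tour uses each side of each cell at most once, so its cost is linear in the size of that cluster.

Go around again to the last vertex of $\gamma$ on the tour, and resume from there. If $\gamma$ now enters $\Phi$, it never leaves, and $v'$ is represented.

If $v$ itself lies inside a face, treat that face in the same way when $\gamma$ reaches its boundary, and do nothing if it does not. Each face is handled once, and distinct faces contain distinct clusters. ∎

### The enlarged problem

**Proof of Theorem 3.** Partition the vertices into $L\times L$ squares, and assign each edge to the square of its lower or left endpoint. The edges of a square form one variable, and a query asks for the status of one edge. Define three kinds of action, where $C_3$ is a constant fixed below.

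- A *march* is an adaptive sequence of $L$ sense-and-move attempts, cut short at the goal. It has its true cost.
- A *flight* is an adaptive sequence of at most $L$ attempts, in each of which the agent queries an incident edge and may then cross it or stay, whatever the answer. It costs $C_3L$.
- A *jump* moves deterministically to any vertex within grid distance $6L$. It costs $C_3L$.

Add $L$ to the cost of every outcome at the goal, and measure costs in units of $L$. An action touches $O(1)$ variables, each $S_h$ has grid diameter at most $6L$, and every imitation of a march or flight is a flight. So A1–A3 hold with constant $D$. In the original units, the new optimum is at most $\mathrm{OPT}+L$, because an optimal policy for the grid can be cut into marches.

Run DESCENT with error $\varepsilon/(2L)$. A window needs to store only the queries, answers and moves of each step, for which there are $2^{O(L)}$ possibilities. The best decision tree at a node is found by backward induction over its individual attempts. The time is therefore $2^{O(Lw)}=\exp(O(\ell^6))$ times a polynomial in the input size.

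It remains to execute the resulting policy. Define a simulated environment that agrees with the real one on every edge with an endpoint in the main component. On the other edges it uses fixed private samples from the prior. Given the main component and its incident edges, those other edges have their prior law. So the simulated environment has the correct distribution.

The real agent keeps the simulated position represented at the end of each step. It can answer any query made from a represented vertex. On the main component, it tries the edge and steps back if necessary. Inside a toured face, the edge is blocked if its other end is on the tour, and otherwise the private sample applies. A march therefore costs at most its price.

During a flight, the agent catches up by Lemma 9 only when an edge is queried for the first time, and at the end. It sets out from each represented vertex at most five times. By (6) and Lemma 8, the flight costs $O(L)$. So does a jump. Choose $C_3$ to cover these costs.

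If a flight or jump is about to exceed its price, the event of Lemma 8 has failed. The agent then goes to the goal along edges known to be open, at cost at most $n$. The added charge $L$ is never actually paid. The real expected cost is thus at most
$$\mathrm{OPT}+\frac\varepsilon2+n\cdot\frac{\varepsilon}{2n}=\mathrm{OPT}+\varepsilon.\qquad∎$$

## Appendix D: Proofs of the Lower Bounds

**Proof of Proposition 4.** Trying each door in turn, and taking the corridor when it is closed, costs $5.5N$ in expectation. For any policy, a stage costs at least 8 if its door is never tried. Given that the door is tried, the stage costs at least $\frac12\cdot1+\frac12(2+8)=5.5$ in expectation.

A policy that tries $k$ doors on average therefore costs at least $8N-2.5k$. If this is at most $1.2\cdot5.5N$, then $k\ge0.56N$. Each first attempt reveals a fair bit, so the leaf reached has entropy $k$ bits. The tree has at least $2^k$ leaves. ∎

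**Proof of Proposition 5.** Consider 3-CNF formulas with $N$ variables, each occurring in exactly five of the $m=5N/3$ clauses. For some $\zeta>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most $(1-\zeta)m$ clauses can be satisfied (Feige 1998). We use an observation phase followed by an exam, as in Fried et al. (2013).

Give each clause an independent fair bit, good or bad. For each formula variable, the agent chooses one of two one-way lanes of five unit-cost steps. The lane of a literal queries the bits of the clauses containing it, at most one per step.

The agent then passes one one-way stage for each clause. It chooses between a deterministic move of cost 2 and a move that costs 1 if the bit is good and 3 if it is bad. The good value is clearly preferred. A stage costs $3/2$ in expectation if its bit was queried earlier, and 2 otherwise. Hence
$$U(S_{st})=5N+2m-\tfrac12\,(\text{maximum number of simultaneously satisfiable clauses}).$$

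Add deterministic actions of cost $20N$ between any two states of the same $S_h$. Every value is below $9N$, so these actions are never used. Now A1–A3 hold with $D=23N$ and bounded branching. The two cases differ in value by a constant factor. ∎

## References

Chatterjee, I.; Kusnur, T.; and Likhachev, M. 2021. Fast bounded suboptimal probabilistic planning with clear preferences on missing information. In *SoCS*, 37–45.

Cox, J. T.; Gandolfi, A.; Griffin, P. S.; and Kesten, H. 1993. Greedy lattice animals I: Upper bounds. *Annals of Applied Probability* 3.

Dobson, O.; Jog, V.; and Shiu, C. H. M. 2026. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45.

Fried, D.; Shimony, S. E.; Benbassat, A.; and Wenner, C. 2013. Complexity of Canadian traveler problem variants. *Theoretical Computer Science* 487.

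Golowich, N.; Moitra, A.; and Rohatgi, D. 2022. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

Grimmett, G. 1999. *Percolation*. Second edition. Springer.

John, F.; and Nirenberg, L. 1961. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics* 14.

Kara, A. D.; and Yüksel, S. 2022. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research* 23.

Kesten, H. 1980. The critical probability of bond percolation on the square lattice equals 1/2. *Communications in Mathematical Physics* 74.

Lawler, G. F. 1980. A self-avoiding random walk. *Duke Mathematical Journal* 47.

Likhachev, M.; and Stentz, A. 2009. Probabilistic planning with clear preferences on missing information. *Artificial Intelligence* 173.

Lumelsky, V. J.; and Stepanov, A. A. 1987. Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape. *Algorithmica* 2.

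Marton, K. 1986. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32.

Nikolova, E.; and Karger, D. R. 2008. Route planning under uncertainty: The Canadian traveller problem. In *AAAI*, 969–974.

Papadimitriou, C. H.; and Yannakakis, M. 1991. Shortest paths without a map. *Theoretical Computer Science* 84.

Strauch, R. E. 1966. Negative dynamic programming. *Annals of Mathematical Statistics* 37.

Weitz, D. 2006. Counting independent sets up to the tree threshold. In *STOC*.
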